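# On efficiency and signal strength in high-dimensional sparse inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coefficient in a sparse linear model can be tested by debiasing, which needs no condition on the size of the nuisance signals. It can also be tested by a constrained likelihood ratio, which has the higher power of an oracle when the signals are strong enough for exact selection. This paper determines, for Gaussian designs, how much of the oracle's advantage survives when selection is impossible. Suppose that at most $K$ of $p$ nuisance coefficients are nonzero. Without a signal condition, the efficient information is the residual variance of the tested predictor after its best regression on $K^2$ others, provided that this variance is stable under constant-factor changes of $K^2$. If the standardized signals are at least $r\sqrt{\log K/n}$, there is a sharp threshold at a universal constant $r_*$, with $0.54<r_*\le 2/\pi$. For $r>r_*$, oracle power is attainable on every well-conditioned design. For $r<r_*$, there are designs on which no test has better minimax power than debiasing, although the oracle is arbitrarily more efficient. The threshold does not involve $p$. For independent nuisance predictors we find the whole transition: $K^2$ is replaced by $K^{\gamma(r)}$, where $\gamma$ is given by an extremal problem for subharmonic functions.

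**Key words:** Debiasing, degree of separation, efficient information, $L_0$-constraint, minimax power, oracle inference, subharmonic functions.

## 1 Introduction

In a regression with many predictors, the scientific question often concerns only one of them, such as a treatment or a single connection in a network. The precision of the answer depends on how many of the other predictors must be adjusted for. Let $I(A)$ be the residual variance of the tested predictor after regression on a set $A$ of nuisance predictors, and let
$$I_k=\min_{|A|\le k}I(A).$$
An oracle who knows the active set $A^0$ works with information $I(A^0)$. A statistician who adjusts for all $p$ nuisance predictors works with $I_p$, which can be far smaller. We ask what can be achieved when it is known only that $|A^0|\le K$, and how strong the nuisance signals must be before the oracle can be matched.

Two lines of work occupy the two ends of this range. Debias tests [9, 18, 21] need no signal condition and attain $I_p$. They are known to be efficient when the relevant row of the precision matrix is sparse enough to be a direction within the model [1, 8]. The constrained maximum likelihood ratio (CMLR) test of Zhu, Shen and Pan [22] attains $I(A^0)$. It uses a degree-of-separation condition, which for a well-conditioned design asks for signals of order $\sqrt{\log p/n}$, the order needed for support recovery [19]. A counter example in [22] shows that the CMLR test can fail without this condition, and the condition is presented there as the price of the efficiency of a full likelihood approach.

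Less is known between the two ends. Javanmard and Montanari [9, 10] bounded the information available to any test by $I_K$, leaving a gap between $I_p$ and $I_K$. Van de Geer [17] showed that a modified debiased Lasso can improve on $I_p$ when the precision row is not sparse. Her lower bound for the $L_0$-model uses sparse directions and does not in general match. The minimax theories in [3, 20] give rates, and so do not separate these values. For estimation of the whole coefficient vector, oracle accuracy requires signals of order $\sqrt{\log(p/K)/n}$ [11].

In this article we prove three results.

1. Without separation, the efficient information is $I_{K^2}$. More precisely, $I_k$ is attainable whenever $k/K^2\to\infty$, and it cannot be exceeded whenever $k/K^2\to0$. This holds for every well-conditioned design, with no logarithmic loss.
2. The sharp signal strength for oracle power on all such designs is $r_*\sqrt{\log K/n}$. Oracle inference therefore does not need support recovery. For comparison, exact recovery in the Gaussian sequence model needs $(\sqrt{2\log(p-K)}+\sqrt{2\log K})/\sqrt n$ [2].
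3. At signal strength $r\sqrt{\log K/n}$, the number $K^2$ is replaced by $K^{\gamma(r)}$, where $\gamma$ moves continuously from $2$ to $1$. This exponent is attainable on every well-conditioned design, and it is optimal when the nuisance predictors are independent.

The tests are first constructed for a known design covariance, under $K\log p/n\to0$. We then show that the same efficiencies are attainable with an unknown covariance under stronger sparsity.

Several ingredients have predecessors. The clipping used for the first result is Huber's [6], and the scale $K^2$ is related to the elbow in estimating linear functionals of sparse vectors [4, 5]. The matching bound uses random sparsification in the manner of Maurey, together with the variance-matching device used in [3]. Oscillating kernels have been used to count nonzero normal means [7]. Convex duality has been combined with complex analysis for functional estimation in [13].

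Section 2 constructs the tests and gives their limiting distributions. Section 3 proves their optimality. Section 4 treats computation and unknown covariance, and Section 5 works out two examples. Section 6 contains the proofs, with those of four lemmas deferred to Appendix A.

## 2 Sparsity-adjusted tests

Consider an iid sample from
$$Y_i=\beta^\top x_i+\epsilon_i,\qquad x_i=(x_{i0},\dots,x_{ip})^\top\sim N(0,\Sigma),\qquad \epsilon_i\sim N(0,\sigma^2),\qquad i=1,\dots,n, \tag{1}$$
with $\epsilon_i$ independent of $x_i$ and $\sigma$ unknown. We test $H_0:\beta_0=0$ against $H_a:\beta_0\ne0$. Write $\Omega=\Sigma^{-1}$, $\omega_j=\Omega_{jj}^{1/2}$ and $A^0=\{j\ge1:\beta_j\neq0\}$. For $K\le p$ and a degree of separation $a\ge0$, the parameter space is
$$\mathcal B(K,a)=\Big\{(\beta,\sigma):\ |A^0|\le K,\quad |\beta_j|\ge a\,\sigma\omega_j/\sqrt n\ \text{ for } j\in A^0\Big\}. \tag{2}$$

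**Assumption 1** (Design). The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$ for a fixed $\kappa\ge1$.

**Assumption 2** (Dimension restriction). As $n\to\infty$, $K\to\infty$ and $K\log p/n\to0$.

Throughout, $Z$ is standard normal, $\phi$ is its density, and $C$ denotes constants that do not depend on $n$. A limit holds uniformly over $\mathcal B(K,a)$ if it holds along every sequence of parameters in these spaces.

For $A\subseteq\{1,\dots,p\}$, let $u^A$ minimize $u^\top\Sigma u$ over vectors supported on $A\cup\{0\}$ with $u_0=1$. The minimum is $I(A)\in[\kappa^{-1},\kappa]$. The weights $v^A=\Sigma u^A$ satisfy
$$v_0^A=(v^A)^\top\Omega v^A=I(A),\qquad v^A_j=0\ \ (j\in A),\qquad \|u^A\|_2,\ \|v^A\|_2\le\kappa. \tag{3}$$

Split the sample into parts of sizes $n_1$, $n_1$ and $N=n-2n_1$, where
$$n_1=\big\lceil n\max\{(K\log p/n)^{1/2},(\log K)^{-1/2}\}\big\rceil=o(n).$$
Let $\tilde\beta$ be the least squares estimate from the first part, constrained to have at most $K$ nonzero nuisance coefficients. We use the standard bound [15]
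$$\|\tilde\beta-\beta\|_2+K^{-1/2}\|\tilde\beta-\beta\|_1=O_p\big(\sigma\sqrt{K\log p/n_1}\big), \tag{4}$$
which holds uniformly over $\mathcal B(K,0)$. From the third part $(X,Y)$, form the studentized debiased vector
$$W=\frac{\sqrt N}{\hat\sigma}\Big(\tilde\beta+\frac{\Omega X^\top e}{N}\Big),\qquad e=Y-X\tilde\beta,\qquad \hat\sigma=\|e\|_2/\sqrt N. \tag{5}$$
Given a set $S$ and an odd function $\psi$, define
$$\hat\beta_0=\frac{\hat\sigma}{\sqrt N}\Big\{W_0+\frac1{I(S)}\sum_{j=1}^p v_j^S\,\omega_j\,\psi(W_j/\omega_j)\Big\},\qquad T_n=\frac{nI(S)\hat\beta_0^2}{\hat\sigma^2}. \tag{6}$$

The choice $\psi=0$ gives the debiased estimate. The choice $\psi(t)=t$ gives the variance of a regression on $S$ alone, together with its omitted-variable bias. We want $\psi$ to act as the identity on noise and to have a small mean on signals.

### 2.1 Asymptotic distribution without separation

For a number $k\geq1$, define $S_k$ by forward selection. Start from the empty set, and add an index $j\ge1$ with $|v_j^S|>\kappa/\sqrt k$ as long as one exists. Each step lowers $I(S)$ by at least $(v_j^S)^2/\kappa>\kappa/k$. Hence $|S_k|<k$ and $I(S_k)\ge I_k$.

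**Theorem 1** (Sampling distribution without separation). *Under Assumptions 1–2, let $k/K^2\to\infty$. Take $S=S_k$, and let $\psi$ clip its argument at $\pm(k/K^2)^{1/4}$. Then, uniformly over $\mathcal B(K,0)$,*
$$\sqrt{nI(S)}\,(\hat\beta_0-\beta_0)/\sigma\xrightarrow{d}N(0,1),\qquad \hat\sigma/\sigma\xrightarrow{p}1. \tag{7}$$
*In particular, $T_n\xrightarrow{d}\chi^2_1$ under $H_0$.*

The $K$ signals enter (6) as outliers, each with weight $O(k^{-1/2})$. After clipping, their total effect is negligible when $k\gg K^2$.

### 2.2 Asymptotic distribution under weak separation

Under separation, the mean $\mathbb E\psi(b+Z)$ can be made exponentially small on $|b|\ge a$. This mean is an entire function of $b$, and the best exponent is determined by a problem in the complex plane.

Let $E=(-\infty,-1]\cup[1,\infty)$. For $\tau\ge0$ and $z\in\mathbb C$, put
$$Q_\tau(z)=\tfrac12\min\big\{|z|^2,\ 2\tau+\operatorname{dist}(z,E)^2\big\}.$$
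Call a subharmonic function $U$ on $\mathbb C$ *feasible for* $(\tau,\lambda)$ if
$$U\le Q_\tau\ \text{ on }\mathbb C,\qquad U(0)=0,\qquad U\le-\lambda\ \text{ on }E. \tag{8}$$
Let $\lambda_*(\tau)$ be the supremum of the $\lambda$ for which a feasible function exists. For $r>0$, define
$$r_*=\{2\lambda_*(0)\}^{-1/2},\qquad \tau(r)=\inf\big\{\tau\ge0:2r^2(\tau+\lambda_*(\tau))\ge1\big\},\qquad \gamma(r)=1+2r^2\tau(r). \tag{9}$$

**Proposition 1** (The critical constant). *We have $0.54<r_*\le2/\pi$. The function $\gamma$ is continuous, takes values in $[1,2)$, and tends to $2$ as $r\to0$. Moreover, $\gamma(r)=1$ if and only if $r\ge r_*$.*

Let $W'$ be the vector (5) computed from the second part of the sample, with $n_1$ in place of $N$. Put
$$\hat A=\big\{j\ge1:|W_j'|>\tfrac12\,\omega_j\,a\sqrt{n_1/n}\big\}.$$

**Theorem 2** (Sampling distribution under weak separation). *Under Assumptions 1–2, let $a=r\sqrt{\log K}$ with $r>0$ fixed.*

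*(i) Partial gain: Let $k\ge K^{\gamma(r)+\epsilon}$ for a fixed $\epsilon>0$, and take $S=S_k$. There is a choice of $\psi$ for which (7) holds uniformly over $\mathcal B(K,a)$.*

*(ii) Oracle efficiency: Let $r>r_*$, and take $S=\hat A$. There is a choice of $\psi$, depending only on $K$ and $r$, for which (7) holds and $I(\hat A)-I(A^0)\xrightarrow{p}0$, uniformly over $\mathcal B(K,a)$.*

Part (ii) gives the null distribution and the local power of the CMLR test, and confidence intervals of oracle length. The set $\hat A$ need not resemble $A^0$, and false positives may far outnumber true ones. Null coordinates are harmless because $\psi$ is odd and the weights have bounded Euclidean norm. This is why $p$ does not enter the threshold.

## 3 Power analysis

Fix a level $\alpha\in(0,1)$ and $h>0$, and write $\Pi(x)=\mathbb P(|Z+x|>z_{\alpha/2})$. A Wald test with information $J$ has limiting power $\Pi(h\sqrt J)$ at $\beta_0=h\sigma/\sqrt n$. The minimax power is
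$$\pi_n(h;K,a)=\sup_\varphi\ \inf\big\{\mathbb E_{\beta,\sigma}\varphi:\ (\beta,\sigma)\in\mathcal B(K,a),\ |\beta_0|\ge h\sigma/\sqrt n\big\}.$$
The supremum is over all tests of level $\alpha$ on the null part of $\mathcal B(K,a)$. These tests may use $\Sigma$, $K$ and $a$.

A test of level $\alpha+o(1)$ becomes a test of level $\alpha$ on multiplication by $1-o(1)$. Theorems 1 and 2(i) therefore give
$$\pi_n(h;K,a)\ge\Pi(h\sqrt{I_k})-o(1) \tag{10}$$
for the values of $k$ and $a$ stated there. This section gives the converses.

### 3.1 Local power without separation

**Theorem 3** (Power bound without separation). *Under Assumptions 1–2, if $k/K^2\to0$, then*
$$\pi_n(h;K,0)\le\Pi(h\sqrt{I_k})+o(1).$$

**Corollary 1** (Efficient information under an $L_0$-constraint). *Under Assumptions 1–2, suppose that $I_{K^2/M}-I_{MK^2}\to0$ for each fixed $M>1$. Then*
$$\pi_n(h;K,0)=\Pi\big(h\sqrt{I_{K^2}}\big)+o(1).$$

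The stability condition excludes few sparsity levels. Since $I_k$ is monotone and bounded by $\kappa$, the values of $\log K$ at which $I_{K^2/M}-I_{MK^2}>\epsilon$ form a set of Lebesgue measure at most $\epsilon^{-1}\kappa\log M$, whatever the dimension.

Theorem 3 shows that the information $I_p$ of the debias test is optimal as soon as row $0$ of $\Omega$ has $o(K^2)$ nonzero entries. In particular, it is optimal for every design satisfying Assumption 1 when $K\gg\sqrt p$. The least favorable direction may then lie far outside the model. It is imitated by a mixture of $K$-sparse directions, which a bound based on a single sparse submodel cannot detect.

### 3.2 Local power under separation

**Theorem 4** (Power bound under separation). *Under Assumptions 1–2, let $a=r\sqrt{\log K}$ with $r>0$ fixed. Put $\rho=1$ if the nuisance predictors are mutually independent, and $\rho=\kappa$ otherwise. If $k=o(n)$ and $k\le K^{\gamma(\rho r)-\epsilon}$ for a fixed $\epsilon>0$, then*
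$$\pi_n(h;K,a)\le\Pi(h\sqrt{I_k})+o(1).$$

For independent nuisance predictors and $K^{\gamma(r)}\le n$, this bound and (10) identify the exponent $\gamma(r)$ exactly. Their correlations with the tested predictor are arbitrary within Assumption 1.

To obtain the threshold, take independent standard normal variables $x_1,\dots,x_p,\xi$ and a constant $\epsilon_0\in(0,1)$, and set
$$x_0=\sqrt{1-\epsilon_0}\sum_{j=1}^pc_jx_j+\sqrt{\epsilon_0}\,\xi,\qquad c_1\ge\dots\ge c_p\ge0,\quad \|c\|_2=1. \tag{11}$$
The eigenvalues of $\Sigma$ are $1$ and $1\pm\sqrt{1-\epsilon_0}$, and $I_k=1-(1-\epsilon_0)\sum_{j\le k}c_j^2$.

**Corollary 2** (Sharp signal strength for oracle power). *Let Assumption 2 hold and $a=r\sqrt{\log K}$.*

*(i) If $r>r_*$, then for every design satisfying Assumption 1 there is a level $\alpha$ test whose power at $\beta_0=\pm h\sigma/\sqrt n$ is $\Pi(h\sqrt{I(A^0)})+o(1)$, uniformly over the nuisance parameters in $\mathcal B(K,a)$.*

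*(ii) If $0<r<r_*$ and $p/K\to\infty$, then for every $\epsilon_0\in(0,1)$ there is a design (11) on which*
$$I_K\to1,\qquad I_p=\epsilon_0,\qquad \pi_n(h;K,a)\to\Pi(h\sqrt{\epsilon_0}).$$

On the design in (ii), the best attainable information jumps from that of the debias test to that of the oracle as $r$ crosses $r_*$.

## 4 Computation

The scaled Lasso [16] also satisfies (4) and may be used for $\tilde\beta$. The test of Theorem 1 then runs in polynomial time. So does the test of Theorem 2(ii) when $r>1$, for which the explicit rule $\psi(t)=t\,\mathbb I(|t|\le\sqrt a)$ suffices; see the remark after Lemma 2. For $r_*<r\le1$ we prove the existence of $\psi$. It is a univariate function that depends on neither the data nor the design.

Knowledge of $\Sigma$ can be removed at the cost of stronger sparsity.

**Proposition 2** (Unknown covariance). *Let Assumptions 1–2 hold with $K\log p\le n^{1/6}$. Suppose that only $\kappa$ and bounds $\bar\omega_j\ge\omega_j$ are known, and use $\bar\omega_j$ in place of $\omega_j$ in (2). Then there are statistics $\hat\beta_0$, $\hat\sigma$ and $\hat J$, not depending on $\Sigma$, for which (7) holds uniformly with $\hat J$ in place of $I(S)$. Here $\hat J\ge I_k-o_p(1)$ in the settings of Theorems 1 and 2(i), and $\hat J=I(A^0)+o_p(1)$ in the setting of Theorem 2(ii).*

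We have not optimized the exponent $1/6$, and we make no claim about the running time of this version.

## 5 Examples

**Equal weights.** In (11), let $c_j=m^{-1/2}$ for $j\le m$, where $m/K\to\infty$. The oracle has limiting information $1$ at every support, and the debias test has information $\epsilon_0$. If $m\gg K^2$, the oracle is matched with no signal condition. If $m\ll K^2$, the debias test is optimal without separation, while the oracle is matched when $r>r_*$. For instance, let $K=n^{1/10}$ and $\log p=n^{1/20}$. Signals of order $\sqrt{\log n/n}$ then suffice for oracle inference, whereas selection needs signals of order $n^{1/40}/\sqrt n$.

**Slowly decaying weights.** Let $c_j^2$ be proportional to $1/j$, and let $K=p^\vartheta$ with $0<\vartheta<1/2$ and $K^2\le n$. Then $I_k=1-(1-\epsilon_0)\log k/\log p+o(1)$ for $k\le p$. The results above give the following exact limits.

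| Test | Limiting information |
|---|---|
| Debias test | $\epsilon_0$ |
| Minimax test, no separation | $1-2\vartheta(1-\epsilon_0)$ |
| Minimax test, $a=r\sqrt{\log K}$ | $1-\gamma(r)\vartheta(1-\epsilon_0)$ |
| Oracle, least favorable support | $1-\vartheta(1-\epsilon_0)$ |

Without separation, neither $I_p$ nor $I_K$ is the efficient information in this example.

## 6 Appendix

We first state four lemmas, which are proved in Appendix A. A sequence of odd functions $\psi$ is *of type* $(a,B,M)$, with $M\ge1$, if there is a fixed $\eta>0$ such that
$$\sup_{|b|\le1}\mathbb E\{\psi(b+\xi)-b-\xi\}^2\to0,\qquad \sup_{|b|\ge a}|\mathbb E\psi(b+\xi)|\le B,\qquad \sup_{|b|\ge a}\mathbb E\psi(b+\xi)^2\le M^2 \tag{12}$$
for large $n$, uniformly over centered normal $\xi$ with variance in $[1-\eta,1+\eta]$.

**Lemma 1** (Limits of feasible functions). *Let $U_m\le|z|^2/2$ be subharmonic on $\mathbb C$, with $\liminf U_m(z_m)\ge0$ for some $z_m\to0$. Suppose that $U_m\le Q_\tau+o(1)$ uniformly on compact sets, and that $U_m\le-\lambda$ on each compact subset of $E$ for large $m$. Then $\lambda\le\lambda_*(\tau)$.*

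**Lemma 2** (Construction of $\psi$). *If $\tau\ge0$, $0<\lambda<\lambda_*(\tau)$ and $a\to\infty$, there is a sequence of type $(a,e^{-\lambda a^2},Ce^{\tau a^2})$.*

For $\tau=0$ and $\lambda<1/2$, the normal tail bound shows that $t\,\mathbb I(|t|\le L)$ is such a sequence whenever $L\to\infty$ and $L=o(a)$. Clipping at $\pm M$, with $M\to\infty$, is of type $(0,M,M)$.

**Lemma 3** (Imitation of a shift by separated signals). *Let $\tau\ge0$, $\lambda>\lambda_*(\tau)$ and $a\to\infty$. Let $\bar\nu$ be the uniform distribution on $E_a=\{b\in\mathbb R:a\le|b|\le a^2\}$. There is a signed measure $\nu$ on $E_a$, of total mass zero and total variation at most $e^{\lambda a^2}$, such that*
$$\int\frac{\{(\nu*\phi)(t)-t\phi(t)\}^2}{\phi(t)+e^{-2\tau a^2}(\bar\nu*\phi)(t)}\,dt\to0.$$

**Lemma 4** (Remainder). *Let $W=b+\Delta+G$ be indexed by $J\subseteq\{1,\dots,p\}$, where $b$ and $\Delta$ are nonrandom and $G$ is centered normal. Suppose that $\|\Delta\|_2\to0$ and $\|\operatorname{Cov}(G)-\Omega_{JJ}\|_{\rm op}\to0$. Suppose also that $b_j=0$ for $j\notin A^0$, and $|b_j+\Delta_j|\ge a\omega_j$ for $j\in A^0\cap J$. If $\psi$ is of type $(a,B,M)$, $\|v_J\|_2=O(1)$, and*
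$$B\|v_{A^0}\|_1+M\|v_{A^0}\|_2\to0, \tag{13}$$
*then $\sum_{j\in J}v_j\{\omega_j\psi(W_j/\omega_j)-G_j\}\xrightarrow{p}0$.*

**Proof of Theorem 1.** By scale equivariance, take $\sigma=1$. Let $\delta=\beta-\tilde\beta$ and $\sigma_e^2=1+\delta^\top\Sigma\delta$. Given the first two parts of the sample, the pairs $(\Omega x_i,e_i)$ in the third part are iid normal. They have $\operatorname{Var}(e_i)=\sigma_e^2$ and $\operatorname{Cov}(\Omega x_i,e_i)=\delta$. Conditioning also on $e$,
$$\Omega X^\top e/\|e\|_2\sim N\big(\delta\|e\|_2/\sigma_e^2,\ \Omega-\delta\delta^\top/\sigma_e^2\big).$$
Under this conditioning we therefore have the exact representation
$$W=\frac{\sqrt N}{\hat\sigma}\beta+\Delta+G,\qquad \Delta=\frac{\sqrt N}{\hat\sigma}\Big(\frac{\hat\sigma^2}{\sigma_e^2}-1\Big)\delta,\qquad G\sim N\Big(0,\Omega-\frac{\delta\delta^\top}{\sigma_e^2}\Big). \tag{14}$$
Since $N\hat\sigma^2/\sigma_e^2\sim\chi_N^2$ and $\|\delta\|_2=o_p(1)$, we have $\hat\sigma\xrightarrow{p}1$ and $\|\Delta\|_2=o_p(1)$. With $v=v^S$,
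$$\frac{\sqrt N I(S)}{\hat\sigma}(\hat\beta_0-\beta_0)=v^\top G+v_0\Delta_0+\sum_{j\ge1}v_j\{\omega_j\psi(W_j/\omega_j)-G_j\}. \tag{15}$$
By (3), the first term is conditionally normal with variance $I(S)+o_p(1)$. The second is $o_p(1)$. Thus (7) follows from a conditional application of Lemma 4, once (13) holds in probability.

For $S=S_k$,
$$\|v_{A^0}\|_1\le\kappa K/\sqrt k,\qquad \|v_{A^0}\|_2\le\kappa\sqrt{K/k}. \tag{16}$$
With $B=M=(k/K^2)^{1/4}$, this gives (13). ∎

**Proof of Proposition 1.** *Upper bound on $\lambda_*$.* Write $z=x+iy$. Then $Q_\tau\le y^2/2+\tau+1/8$. Consider the domain $\{|y|<H\}\setminus E$. The map $z\mapsto\tanh^2(\pi z/4H)$ takes it to the unit disc slit along $[s,1)$, where $s=\tanh^2(\pi/4H)$. The harmonic measure of that slit at $0$ is $\frac2\pi\arcsin\frac{1-s}{1+s}$ [14]. So the harmonic measure of $E$ at $0$ is
$$w=\frac2\pi\arcsin\frac1{\cosh(\pi/2H)}.$$
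A feasible $U$ is bounded above on this domain, and the maximum principle gives
$$\lambda_*(\tau)\le\frac{1-w}{w}\Big(\frac{H^2}2+\tau+\frac18\Big).$$
If $\cosh(\pi/2H)=2$, then $w=1/3$ and $H^2<1.43$. Hence $\lambda_*(0)<1.68$ and $r_*>0.54$. Since $w\to1$ as $H\to\infty$, we also obtain $\lambda_*(\tau)=o(\tau)$ as $\tau\to\infty$.

*Lower bound on $\lambda_*(0)$.* Put $c=\pi/2$. For $g$ in the open first quadrant, define
$$z(g)=\frac2\pi\int_0^c\frac{g^2}{g^2+t^2}\,dt,$$
which lies in the upper half-plane. The positive real axis is mapped increasingly onto $(0,1)$. The boundary value at $g=is$ is
$$\frac s\pi\log\Big|\frac{c+s}{c-s}\Big|+is\,\mathbb I(s<c).$$
The values with $s>c$ cover $(1,\infty)$ once. Those with $s<c$ trace a curve $\Gamma$ from $0$ to infinity, on which $y=s$. By the argument principle, the quadrant is mapped conformally onto the region $D$ between $\Gamma$ and the positive real axis.

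Let $g(z)$ be the inverse map, and put $U=-\operatorname{Re}\int_0^zg$ on $D$. Then $U_x=-\operatorname{Re}g\le0$ and $U_y=\operatorname{Im}g\ge0$. On $\Gamma$ we have $\nabla U=(0,y)$, so $U$ and its gradient agree there with those of $y^2/2$.

Set $U=y^2/2$ on the rest of the first quadrant, and extend it evenly in $x$ and $y$. The result is continuous, is $C^1$ off the real axis, and has Laplacian $0$ or $1$ almost everywhere. Its normal derivative has a nonnegative jump across the real axis. So $U$ is subharmonic. Also, $U_x\le0$ on $D$ gives $U\le y^2/2\le Q_0$. On $[1,\infty)$ we have $U_x=0$, and
$$-U(1)=\int_0^1g(z)\,dz=\int_0^\infty\{1-z(g)\}\,dg=\frac2\pi\int_0^c\!\int_0^\infty\frac{t^2}{g^2+t^2}\,dg\,dt=\frac{\pi^2}8.$$
Thus $\lambda_*(0)\ge\pi^2/8$ and $r_*\le2/\pi$.

*Properties of $\gamma$.* The function $\lambda_*$ is nondecreasing, and it is right-continuous by Lemma 1. Hence $\tau(r)$ is a $1$-Lipschitz function of $1/(2r^2)$, and it vanishes exactly when $r\ge r_*$. Positivity of $\lambda_*(0)$ gives $\gamma<2$. Finally, $\lambda_*(\tau)=o(\tau)$ gives $\gamma(r)\to2$ as $r\to0$. ∎

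**Proof of Theorem 2.** We use Lemma 2 at $a_1=r_1\sqrt{\log K}$ for a fixed $r_1<r$. With probability tending to one, the conditional means in (14) are at least $a_1\omega_j$ in absolute value for all $j\in A^0$. By (15), it remains to check (13).

(i) By continuity of $\gamma$, choose $r_1<r$, $\tau>\tau(r_1)$ and $0<\lambda<\lambda_*(\tau)$ such that
$$2r_1^2(\tau+\lambda)\ge1,\qquad K^{1+2r_1^2\tau}=o(k).$$
Then $B=K^{-r_1^2\lambda}$ and $M=CK^{r_1^2\tau}$. By (16), both terms in (13) are at most $CK^{1/2+r_1^2\tau}/\sqrt k\to0$.

(ii) Take $r_*<r_1<r$, $\tau=0$ and $\lambda=1/(2r_1^2)<\lambda_*(0)$. Then $B=K^{-1/2}$ and $M=C$, so (13) reduces to $\|v_{A^0}\|_2\to0$. By (3), both this and $I(\hat A)-I(A^0)\to0$ will follow if
$$d=u^{\hat A}-u^{A^0}\quad\text{satisfies}\quad\|d\|_2=o_p(1). \tag{17}$$

The vector $d$ is supported on $\hat A\cup A^0$, and $\Sigma d=v^{\hat A}-v^{A^0}$. On $\hat A\cap A^0$ we have $(\Sigma d)_j=0$. On $\hat A\setminus A^0$ we have $(\Sigma d)_j=-v_j^{A^0}$. On $A^0\setminus\hat A$ we have $d_j=-u_j^{A^0}$. Therefore
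$$\kappa^{-1}\|d\|_2^2\le d^\top\Sigma d\le\Big(\kappa\,\big\|u^{A^0}_{A^0\setminus\hat A}\big\|_2+\big\|v^{A^0}_{\hat A\setminus A^0}\big\|_2\Big)\|d\|_2.$$
Apply (14) to $W'$. Since $a\sqrt{n_1/n}\to\infty$, the conditional probability that an index is misclassified by $\hat A$ is $o_p(1)$, uniformly in the index. The vectors $u^{A^0}$ and $v^{A^0}$ are nonrandom and have bounded norm. Hence the squares of the two norms in parentheses have conditional expectations $o_p(1)$. This proves (17). ∎

**Proof of Theorem 3.** Let $S$ attain $I_k$, and put $u=u^S$. Then $\|u\|_1\le\kappa\sqrt{k+1}=o(K)$. For $\ell\in\{0,\pm h\}$, let $P_\ell$ be the law of the sample at $\beta=\ell u/\sqrt n$ and $\sigma=1$. The likelihood ratio of $P_\ell$ to $P_0$ is
$$\exp(\ell Z\hat I^{1/2}-\ell^2\hat I/2),\qquad \hat I=\|Xu\|_2^2/n=I_k+o_p(1),$$
where $X$ now denotes the full design and $Z$ is independent of $X$ under $P_0$. Replacing $\hat I$ by $I_k$ changes this by $o(1)$ in $L_1(P_0)$. By the Neyman–Pearson lemma, every level $\alpha$ test satisfies
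$$\tfrac12(P_h\varphi+P_{-h}\varphi)\le\Pi(h\sqrt{I_k})+o(1).$$
It therefore suffices to approximate $P_{\pm h}$ in total variation by mixtures of alternatives in $\mathcal B(K,0)$.

Fix $\ell=\pm h$, and choose $t\to0$ with $\|u\|_1/t=o(K)$. Put $b_j=\ell u_j$ if $j=0$ or $|\ell u_j|\ge t$. For the other $j$, independently, put $b_j=t\operatorname{sgn}(\ell u_j)$ with probability $|\ell u_j|/t$, and $b_j=0$ otherwise. The vector $d=b-\ell u$ has independent centered entries, with
$$|d_j|\le t,\qquad \mathbb Ed_j^2\le th|u_j|. \tag{18}$$

The expected number of nonzero entries of $b$ is $o(K)$. So the event $\mathcal E$ that there are at most $K$ has probability tending to one. On $\mathcal E$, $\|d\|_2^2\le Kt^2+h^2\kappa^2=o(n)$. Draw $b$ conditionally on $\mathcal E$, and set
$$\beta=b/\sqrt n,\qquad \sigma^2=1-d^\top\Sigma d/n.$$
This parameter lies in $\mathcal B(K,0)$ and has $|\beta_0|\ge h\sigma/\sqrt n$.

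Under $P_\ell$, the vector $(\Sigma^{-1/2}x_i,\ Y_i-\ell u^\top x_i/\sqrt n)$ is standard normal. Under the new parameter, only its cross-covariance changes, to $\Sigma^{1/2}d/\sqrt n$. For covariances $\mathrm{Id}+A$ and $\mathrm{Id}+A'$ near the identity, the product of the two likelihood ratios has standard normal expectation $\det(\mathrm{Id}-AA')^{-1/2}$. So the chi-square divergence of the mixture from $P_\ell$ satisfies
$$1+\chi^2=\mathbb E_{\mathcal E}(1-d^\top\Sigma d'/n)^{-n},$$
where $d$ and $d'$ are independent draws conditional on $\mathcal E$.

The power series of $(1-x)^{-n}$ has nonnegative coefficients. Moreover, for every integer $m\ge0$,
$$\mathbb E_{\mathcal E}(d^\top\Sigma d')^m=\big\langle\mathbb E_{\mathcal E}d^{\otimes m},\ \Sigma^{\otimes m}\,\mathbb E_{\mathcal E}d^{\otimes m}\big\rangle\le\kappa^m\,\mathbb E_{\mathcal E}(d^\top d')^m.$$
Consequently,
$$1+\chi^2\le\mathbb E_{\mathcal E}(1-\kappa d^\top d'/n)^{-n}\le\mathbb P(\mathcal E)^{-2}\,\mathbb E\,e^{2\kappa|d^\top d'|},$$
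where the last expectation is unconditional. By (18), $d^\top d'$ is then a sum of independent centered terms bounded by $t^2$, with total variance at most $t^2h^2\kappa^2\to0$. Thus $d^\top d'\xrightarrow{p}0$ and $\mathbb Ee^{\pm4\kappa d^\top d'}\le\exp(16\kappa^4h^2t^2)$ for large $n$. Uniform integrability gives $\chi^2\to0$. ∎

**Proof of Theorem 4.** *Reduction to independent coordinates.* Let $S$ attain $I_k$, and put $u=u^S$. Restrict to $\sigma=1$ and $\beta=b/\sqrt n$ supported on $S\cup\{0\}$, with $b_0=\ell\in\{0,\pm h\}$. By (3),
$$b^\top\Sigma b\le\ell^2I_k+\sum_{j\in S}D_j(b_j-\ell u_j)^2,$$
where $D_j=\Sigma_{jj}$ for independent nuisance predictors and $D_j=\kappa$ otherwise.

Since $k=o(n)$, there is $\epsilon_n\to0$ such that, with probability tending to one, $\|Xb\|_2^2/n\le(1+\epsilon_n)b^\top\Sigma b$ for all vectors supported on $S\cup\{0\}$. Put
$$s_j=\{(1+\epsilon_n)D_j\}^{1/2},\qquad \xi_j=s_jb_j,\qquad g_j=-s_ju_j,$$
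so that $\|g\|_2\le C$. Consider independent observations
$$R_0\sim N\big(\ell\sqrt{(1+\epsilon_n)I_k},\,1\big),\qquad R_j\sim N(\xi_j+\ell g_j,\,1),\quad j\in S.$$
On the event above, $X\beta=H\,\mathbb ER$ for a matrix $H=H(X)$ of norm at most one. Then $HR$, plus independent noise of covariance $\mathrm{Id}-HH^\top$, has the conditional law of $Y$. So it suffices to bound tests based on $R$.

We construct priors on $\xi$, one for each $\ell$, with two properties. They give probability tending to one to $\mathcal B(K,a)$, and the resulting laws of $(R_j)_{j\in S}$ differ by $o(1)$ in total variation. Since $R_0$ is independent of these coordinates, the Neyman–Pearson lemma then proves the theorem.

*The priors.* A coordinate can be neutralized at the cost of one nonzero coefficient. To do so, set $\xi_j=L-\ell g_j$, with $L$ large enough for separation. The law of $R_j$ is then free of $\ell$. If $\gamma(\rho r)=1$, then $k\le K$ and we neutralize all of $S$.

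Otherwise, by continuity of $\gamma$, choose $r_1>\rho r$, $0<\tau<\tau(r_1)$ and $\lambda>\lambda_*(\tau)$ such that
$$2r_1^2(\tau+\lambda)\le1,\qquad k=o(K^{1+2r_1^2\tau}).$$
Take $\nu$ and $\bar\nu$ from Lemma 3 at $a_1=r_1\sqrt{\log K}$. Put $\varepsilon=K^{-2r_1^2\tau}$ and $M=K^{r_1^2\lambda}$. Then
$$\varepsilon\to0,\qquad k\varepsilon+M\sqrt k=o(K).$$
Choose $t_n\to0$ with $M\sqrt k/t_n=o(K)$. Neutralize the $o(K)$ coordinates with $M|g_j|>t_n$.

For each remaining $j$, let
$$\mu_j=\varepsilon\bar\nu+2h|g_j|\,|\nu|.$$
Its mass $w_j$ is at most $\varepsilon+2ht_n\to0$. Draw the $\xi_j$ independently from
$$(1-w_j)\delta_0+\mu_j-\ell g_j\nu,$$
where $\delta_0$ is the point mass at zero. This is a probability measure, because $\mu_j-\ell g_j\nu\ge\mu_j/2$ and $\nu$ has mass zero.

Since $\sum_jw_j=o(K)$, the sparsity constraint holds with probability tending to one. Separation also holds for large $n$, because nonzero values satisfy $|\xi_j|\ge a_1$ and $s_j\omega_j\le\rho+o(1)$ uniformly. In the general case the latter follows from $D_j\omega_j^2\le\kappa^2$. In the independent case it follows from
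$$\Sigma_{jj}\omega_j^2=1+\Omega_{00}\Sigma_{jj}u_j^2\le1+\kappa t_n^2.$$

*Closeness of the laws.* Fix a remaining $j$, drop its subscript, and put $\zeta=\ell g_j$. Under prior $\ell$, the variable $R_j-\zeta$ has density
$$p_\ell=(1-w)\phi+\mu*\phi-\zeta\,\nu*\phi\ \ge\ \tfrac12(\phi+\mu*\phi).$$
Under prior $0$, it has density $p_0(\cdot+\zeta)$. The difference is
$$\begin{aligned}p_0(t+\zeta)-p_\ell(t)={}&(1-w)\{\phi(t+\zeta)-\phi(t)+\zeta t\phi(t)\}+w\zeta t\phi(t)\\&+\{(\mu*\phi)(t+\zeta)-(\mu*\phi)(t)\}+\zeta\{(\nu*\phi)(t)-t\phi(t)\}.\end{aligned}$$
Up to a factor of two, the squared norms of the four terms in $L_2(1/p_\ell)$ are bounded by
$$e^{\zeta^2}-1-\zeta^2,\qquad w^2\zeta^2,\qquad w(e^{\zeta^2}-1),\qquad o(\zeta^2).$$
The third bound is Cauchy–Schwarz, and the fourth is Lemma 3. Each is $o(g_j^2)$ uniformly in $j$. The coordinatewise chi-square divergences therefore sum to $o(1)$, and the product laws differ by $o(1)$ in total variation. ∎

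**Proof of Corollaries 1 and 2.** The stability condition in Corollary 1 continues to hold for some $M=M_n\to\infty$. Apply (10) with $k=M_nK^2$, and Theorem 3 with $k=K^2/M_n$.

Corollary 2(i) follows from Theorem 2(ii). For (ii), take $c_j=m^{-1/2}$ for $j\le m$, where $m=\min(p,\lceil K\log K\rceil)$. Then $I_K\to1$, $I_m=I_p=\epsilon_0$ and $m=o(n)$. Since $\gamma(r)>1$, Theorem 4 applies with $k=m$. The reverse inequality follows from Theorem 1, because $I_k\ge I_p$ for every $k$. ∎

**Proof of Proposition 2.** Take $\sigma=1$. Let $\hat\sigma^2$ be the mean squared residual in the first part of the sample, which is consistent.

Using the designs only, choose a matrix $\tilde\Sigma$ satisfying Assumption 1, whose inverse has $\tilde\Omega_{jj}\le\bar\omega_j^2$. For each of the last two parts, with design $X$ and size $m$, choose also a matrix $H$. We require all entries of
$$X^\top X/m-\tilde\Sigma,\qquad H^\top X/\sqrt m-\mathrm{Id},\qquad H^\top H-\tilde\Omega$$
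to be at most $\mu_m=C\sqrt{\log p/m}$ in absolute value. By Bernstein's inequality, $\tilde\Sigma=\Sigma$ and $H=X\Omega/\sqrt m$ qualify with probability tending to one. From now on use $\tilde\Sigma$ in place of $\Sigma$. Since $\mu_N=O(n^{-5/12})$, this changes $I(A)$ by $o(1)$ uniformly over $|A|\le n^{2/5}$.

Replace (5) by $W=\{\sqrt m\tilde\beta+H^\top(Y-X\tilde\beta)\}/\hat\sigma$. Given all designs and the earlier parts,
$$W=\sqrt m\beta/\hat\sigma+\Delta+G,\qquad G=H^\top\epsilon/\hat\sigma\sim N(0,H^\top H/\hat\sigma^2).$$
By (4), $\|\Delta\|_\infty=O_p(K\log p/\sqrt{n_1})=O_p(n^{-1/3+o(1)})$.

In the settings of Theorems 1 and 2(i), let $k'=\min(k,n^{2/5})$ and $u=u^{S_{k'}}$. The number $k'$ still meets the requirements of those theorems, because $K^2\le n^{1/3}$. In the setting of Theorem 2(ii), the proof of (17) applies conditionally on the designs. Let $k'=K$, and obtain $u$ from $u^{\hat A}$ by keeping coordinate $0$ and the $K$ largest nuisance entries. This at most doubles its distance from $u^{A^0}$.

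On the third part, put $v=X^\top Xu/N$ and $\hat J=v_0$. Then
$$\|v-\tilde\Sigma u\|_\infty\le C\mu_N\sqrt{k'}=o\big(\min\{k'^{-1/2},n^{-1/5}\}\big).$$
So (13) still holds, $\hat J$ has the stated property, and $\|Xu\|_2^2/N=\hat J+o_p(1)$.

Let $J=\{j\ge1:|v_j|>n^{-1/5}\}$. Then $\|v_J\|_2\le C$ and $|J|\le Cn^{2/5}$. Hence $\|\Delta_J\|_2=o_p(1)$, and the covariance of $G_J$ is within $o_p(1)$ of $\tilde\Omega_{JJ}$ in operator norm. Define $\hat\beta_0$ by
$$\frac{\sqrt Nv_0\hat\beta_0}{\hat\sigma}=\frac{u^\top X^\top Y}{\hat\sigma\sqrt N}-\sum_{j\in J}v_j\{W_j-\omega_j\psi(W_j/\omega_j)\}-\frac{\sqrt N}{\hat\sigma}\sum_{j\notin J\cup\{0\}}v_j\tilde\beta_j.$$
By Lemma 4,
$$\frac{\sqrt Nv_0}{\hat\sigma}(\hat\beta_0-\beta_0)=\frac{u^\top X^\top\epsilon}{\hat\sigma\sqrt N}+o_p(1)+O_p\big(n^{-1/5}\sqrt N\|\tilde\beta-\beta\|_1\big).$$
The last term is $O_p(n^{-1/30+o(1)})$ by (4). The first is conditionally normal with variance $\hat J+o_p(1)$. ∎

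## A Proofs of Lemmas 1–4

We use the following form of the two-constants theorem [14]. Let $x\in E$ and $L,\lambda\ge0$. Suppose that a subharmonic function $V$ is at most $L$ on the closed unit disc about $x$, and at most $-\lambda$ on the part of $E$ in that disc. Then
$$V(z)\le-\lambda+(L+\lambda)\,\varpi(|z-x|), \tag{A.1}$$
where $\varpi$ is a universal function with $\varpi(t)\to0$ as $t\to0$. This is the maximum principle in a disc slit along a radius, whose center is a regular boundary point.

**Proof of Lemma 1.** We may assume $\lambda>0$. Let $V_l$ be the upper semicontinuous regularization of $\sup_{m\ge l}U_m$. These functions are subharmonic and decrease with $l$. Also $V_l(0)\ge0$, because $z_m\to0$. Their limit $U$ is therefore subharmonic, with $U\le Q_\tau$ and $U(0)=0$. Estimate (A.1) holds near each $x\in E$ uniformly for large $m$, so it survives regularization and gives $U(x)\le-\lambda$. Thus $U$ is feasible for $(\tau,\lambda)$. ∎

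**Proof of Lemma 2.** Choose $\lambda_1\in(\lambda,\lambda_*(\tau))$ and a function $U$ feasible at a level exceeding $\lambda_1$. Since $Q_\tau\le\tau+1/2$ within distance one of $E$, (A.1) gives $\epsilon\in(0,1)$ such that $U\le-\lambda_1$ within distance $2\epsilon$ of $E$. Choose $\delta\in(0,1/3)$ with
$$\lambda_2=(1-3\delta)\lambda_1-\delta>\lambda,$$
and put $q=1-\delta$.

*Step 1: an entire function.* The one-dimensional Ohsawa–Takegoshi theorem [12] states the following. For every subharmonic $V$ on $\mathbb C$ with $V(0)=0$, there is an entire $f_0$ with $f_0(0)=1$ and
$$\int_{\mathbb C}|f_0|^2e^{-V}(1+|z|^2)^{-2}\,dA\le C_0,$$
where $dA$ is area measure and $C_0$ is absolute.

Apply this with $V(z)=2(1-3\delta)a^2U(z/a)$, and put $f(z)=f_0(z)e^{-\delta z^2/2}$. The sub-mean-value inequality on unit discs gives, for $z=x+iy$,
$$|f(z)|\le C(1+|z|^2)\exp\Big\{(1-3\delta)a^2\sup_{|w-z|\le1}U(w/a)+\frac\delta2(y^2-x^2)\Big\}. \tag{A.2}$$
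Since $U\le|z|^2/2$, it follows that $|f(z)|\le Ce^{q|z|^2/2}$, with $C$ free of $a$.

*Step 2: correction near the origin.* Define the entire function
$$F(z)=\frac q\pi\int_{|\zeta|\le\sqrt a}\zeta f(z-\zeta)\,e^{q(z\bar\zeta-|\zeta|^2)}\,dA(\zeta).$$
The same integral over all of $\mathbb C$ equals $zf(0)=z$. This is the Gaussian reproducing formula applied to $\zeta\mapsto\zeta f(z-\zeta)$, and it follows by integrating power series in polar coordinates. The integrand is bounded by $C|\zeta|e^{q|z|^2/2-q|\zeta|^2/2}$. Hence
$$|F(z)-z|\le\epsilon_a\,e^{q|z|^2/2},\qquad\epsilon_a\to0. \tag{A.3}$$

Next, insert (A.2) into the definition of $F$. The shift by $\zeta$, the polynomial factors and the kernel add at most $C\sqrt a|z|+Ca\le\delta|z|^2/4+C'a$ to the exponent. So
$$\log|F(z)|\le(1-3\delta)a^2\sup_{|w-z|\le2\sqrt a}U(w/a)+\tfrac34\delta y^2+C'a.$$
Let $d(z)=\operatorname{dist}(z,aE)\ge|y|$. For large $a$, we conclude that
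$$|F(z)|\le e^{-\lambda_2a^2}\quad\text{if }d(z)\le\epsilon a,\qquad\qquad |F(z)|\le e^{\tau a^2+q\,d(z)^2/2}\quad\text{for all }z. \tag{A.4}$$
The first bound uses $U\le-\lambda_1$ near $E$, and it implies the second when $d(z)\le\epsilon a$. When $d(z)>\epsilon a$, the inequality $U\le Q_\tau$ bounds $\log|F|$ by $\tau a^2+\{\frac12-\frac34\delta+o(1)\}d(z)^2$, which suffices.

Average $F(z)$, $-F(-z)$, $\overline{F(\bar z)}$ and $-\overline{F(-\bar z)}$. This preserves (A.3) and (A.4), so we may take $F$ odd and real on the real line.

*Step 3: inversion.* Put $\psi(t)=\mathbb EF(t+iZ)$, which is real and odd. A shift of contour gives, for every real $x$,
$$\psi(t)=(2\pi)^{-1/2}\int F(x+iy)\,e^{(x+iy-t)^2/2}\,dy.$$
The same formula with $F(z)-z$ in place of $F(z)$ represents $\psi(t)-t$. Use (A.3), or use (A.4) with $d(z)\le|z-b|$, and minimize over $x$. With $\theta=q/(2+2q)<1/4$, we get
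$$|\psi(t)-t|\le C\epsilon_ae^{\theta t^2},\qquad|\psi(t)|\le Ce^{\tau a^2+\theta(t-b)^2}\quad\text{for every real }|b|\ge a.$$
These give the first and third conditions in (12) whenever $4\theta(1+\eta)<1$.

For the second condition, let $\xi$ have variance $s\in[1-\eta,1+\eta]$, where $q(1+\eta)<1$. Then
$$\mathbb E\psi(b+\xi)=\mathbb EF(b+\xi+iZ)=\mathbb EF\big(b+\sqrt{s-1}\,Z\big),$$
with an imaginary square root when $s<1$. The last equality removes the rotation-invariant part of $\xi+iZ$ by the mean value property. For $|b|\ge a$, (A.4) now gives
$$|\mathbb E\psi(b+\xi)|\le e^{-\lambda_2a^2}+e^{\tau a^2}\,\mathbb E\big[e^{\eta Z^2/2}\,\mathbb I(|Z|>\epsilon a/\sqrt\eta)\big].$$
For a small fixed $\eta$ and all large $a$, this is at most $e^{-\lambda a^2}$. ∎

**Proof of Lemma 3.** Put $m=\phi+e^{-2\tau a^2}\bar\nu*\phi$. Let $\mathcal C\subset L_2(1/m)$ be the convex set of functions $\nu*\phi$, where $\nu$ is a signed measure on $E_a$ of total variation at most $e^{\lambda a^2}$. Suppose that $t\phi(t)$ has distance at least $\epsilon>0$ from $\mathcal C$ along a sequence $a\to\infty$.

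By the separation theorem, there is a real function $\psi$ with $\int\psi^2m=1$ such that the entire function $f(z)=\int\psi(t)\phi(t-z)\,dt$ satisfies
$$1\ge f'(0)=\int\psi(t)\,t\phi(t)\,dt\ge\epsilon+e^{\lambda a^2}\max_{E_a}|f|. \tag{A.5}$$
For real $b$ and complex $z$, Cauchy–Schwarz gives
$$|f(z)|^2\le e^{|z-b|^2}\,\mathbb E\psi(b+Z)^2.$$
The expectation is at most one at $b=0$. Also, every unit interval in $E_a$ contains a point $b$ at which it is at most $2a^2e^{2\tau a^2}$.

Therefore the subharmonic functions $U_a(z)=a^{-2}\log|f(az)|$ satisfy $U_a\le|z|^2/2$, and $U_a\le Q_\tau+o(1)$ uniformly on compact sets. By (A.5), $U_a\le-\lambda$ at real points with $1\le|x|\le a$. By (A.5) and Cauchy's estimate, there is $z_a$ with $|z_a|\le1/a$ and $U_a(z_a)\ge a^{-2}\log\epsilon$. Lemma 1 gives $\lambda\le\lambda_*(\tau)$, a contradiction.

So the distance tends to zero. Since $m$ is even and $t\phi(t)$ is odd, we may replace an approximating $\nu$ by its odd part. This increases neither the error nor the total variation, and it makes the total mass zero. ∎

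**Proof of Lemma 4.** Put $R_j=\omega_j\psi(W_j/\omega_j)-G_j$. For $\xi$ as in (12), the function $b\mapsto\mathbb E\psi(b+\xi)$ is odd. Its derivative $\mathbb E\{\psi(b+\xi)\xi\}/\operatorname{Var}(\xi)$ is bounded on $[-1,1]$ by the first condition in (12). Hence, uniformly in $j$,
$$\begin{aligned}|\mathbb ER_j|&\le C|\Delta_j|,&\operatorname{Var}(R_j)&=o(1)&&\text{for }j\notin A^0,\\ |\mathbb ER_j|&\le CB,&\operatorname{Var}(R_j)&\le CM^2&&\text{for }j\in A^0.\end{aligned}$$
The mean of $\sum_{j\in J}v_jR_j$ is thus at most $C\|v_J\|_2\|\Delta\|_2+CB\|v_{A^0}\|_1\to0$ in absolute value.

For the variance, we use a standard Hermite argument. Let $P$ be the correlation matrix of $G$, whose norm is bounded. Let $c_{jl}$ be the coefficients of $v_jR_j$ in the orthonormal Hermite polynomials of the standardized $G_j$. Then
$$\operatorname{Var}\Big(\sum_{j\in J}v_jR_j\Big)=\sum_{l\ge1}\sum_{i,j\in J}c_{il}c_{jl}(P_{ij})^l\le\|P\|_{\rm op}\sum_{j\in J}v_j^2\operatorname{Var}(R_j).$$
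The inequality holds because, by the Schur product theorem, entrywise powers of a correlation matrix have norm at most $\|P\|_{\rm op}$. The right side is at most $o(1)+CM^2\|v_{A^0}\|_2^2$, which tends to zero by (13). ∎
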